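# When Is the Oracle Property Uniform? Sparse Autoregressions from Stationarity to the Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dickey–Fuller regression with $T$ observations and $p$ candidate lagged differences, at most $s$ of which matter. We determine when the coefficient $\rho$ of the lagged level can be estimated, uniformly in the parameters, as well as by an oracle who knows every lag coefficient. On the range $-r\le\rho\le0$, with $r\ge1/T$, this is possible if and only if $r\min(p,s^2)\to0$. The Leeb–Pötscher critique of oracle inference on $\rho$ thus has an exact boundary.

We also find the minimax rate beyond the boundary, up to constants. It contains a cube root regime, in which the error is of order $|\rho|^{2/3}s^{1/3}T^{-1/2}\log^{-1/6}(e+s^2|\rho|)$. The errors are Gaussian and $p$ may be proportional to $T$. The sharp results allow $s$ to grow like a small power of $T$.

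*Keywords:* Oracle efficiency, uniform inference, LASSO, lag selection, unit root, minimax rate.

*AMS classification:* 62M10, 62C20, 62J07. *JEL classification:* C13, C22.

## 1. Introduction

The oracle property of Fan and Li (2001) and Zou (2006) says that, at each fixed parameter, not knowing the relevant variables costs nothing asymptotically. Kock (2012) proved it for the Adaptive LASSO in the regression

$$\Delta y_t=\rho y_{t-1}+\sum_{j=1}^p\beta_j\Delta y_{t-j}+\epsilon_t, \tag{1}$$

with and without a unit root. He also showed that the estimator is exposed to the critique of Leeb and Pötscher (2005, 2008): the oracle approximation breaks down along drifting parameters.

A user of (1) usually cares about $\rho$ and regards the lags as a nuisance. We ask whether *any* method can make ignorance of the lags costless for $\rho$, uniformly in the parameters, and what the cost is when none can. Let $s$ bound the number of relevant lags, and let $m=\min(1/|\rho|,T)$ be the memory of the series. Under the growth conditions stated below, we show:

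(i) Uniform oracle efficiency is attainable when $p=o(m)$ or $s=o(\sqrt m)$. No lower bound on the nonzero coefficients is needed.

(ii) It is unattainable otherwise. If also $T|\rho|\to\infty$, intervals of oracle length around an estimator with the pointwise oracle property have minimal coverage tending to zero.

(iii) The minimax error is $m^{-1}\sqrt{p^*/T}$ for an explicit effective number of lags $p^*$, which can be far larger than $s$ and far smaller than $p$.

The starting point is that, with zero initial values and $\beta_j=0$ for $j>p$, equation (1) reads

$$\Delta y_t=\sum_{j\ge1}(\rho+\beta_j)\Delta y_{t-j}+\epsilon_t. \tag{2}$$

So $\rho$ is the common value of all but $s$ autoregressive coefficients of the differences. Estimating it is a location problem with $s$ outliers.

Uniform inference for a fixed lag order is due to Mikusheva (2007). With unrestricted short run dynamics, Cochrane (1991), Blough (1992) and Faust (1996) showed that unit root inference degenerates. Sparse models lie between these extremes. Smeekes and Wijler (2021), Mei and Shi (2024) and Huang et al. (2025) study estimation and selection in sparse models with unit roots. Gao et al. (2024) obtain normal $t$-statistics in high-dimensional predictive regressions by means of a less persistent instrument. Reichold and Schneider (2025) derive uniform rates and confidence regions for the Adaptive LASSO with a fixed number of local to unity regressors. To our knowledge, neither the boundary in (i)–(ii) nor the rate in (iii) was known.

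Several of our tools come from models with independent observations. A square root sparsity threshold for linear functionals appears in Collier et al. (2017); see also Cai and Guo (2017). Gaussian location with sparse mean shifts was studied by Cai and Jin (2010) and Kotekal and Gao (2024). Section 5 adapts their Fourier method, and our logarithmic factor derives from theirs. The lower bounds use the second moment method (Ingster and Suslina, 2003) and moment matching (Cai and Low, 2011).

Section 2 fixes the setting. Sections 3, 4 and 5 treat (i), (ii) and (iii), and Section 6 concludes. The Appendix contains the proofs.

## 2. Setup and Notation

We observe $y_1,\dots,y_T$ from (1), where $y_t=0$ for $t\le0$ and the $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma$ unknown. The numbers $1\le s\le p\le T/4$ and $1/T\le r\le1$ may depend on $T$.

Identify a vector $v$ with the series $\sum_{j\ge1}v_jz^j$, and let $\|f\|_q$ be the $\ell_q$ norm of the coefficients of a power series $f$. Put

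$$a(z)=(1-z)(1-\beta(z))-\rho z,\qquad a_0(z)=1-(1+\rho)z .$$

These are the autoregressive polynomials with and without the lags. For a fixed $M\ge2$ the parameter space is

$$\Theta(r)=\{(\rho,\beta):\ -r\le\rho\le0,\ \ \#\{j:\beta_j\ne0\}\le s,\ \ \|\beta\|_1\le M,\ \ \|a_0/a\|_1\le M\}.$$

The last condition says that the lags add only a bounded amount of persistence. It holds, for example, whenever $\|\beta\|_1\le(1-1/M)/2$. The relevant lags may be located anywhere.

Let $x=(y_0,\dots,y_{T-1})'$ and let $Z$ be the $T\times p$ matrix of lagged differences. Our oracle knows $\beta$ itself, not merely its support, and reports

$$\rho^o=\frac{x'(\Delta y-Z\beta)}{x'x}=\rho+\frac{x'\epsilon}{x'x}.$$

Its error is of order $(mT)^{-1/2}$. We call $\hat\rho$ *uniformly oracle efficient* on $\Theta(r)$ if, for every $\eta>0$,

$$\sup_{\Theta(r),\,\sigma>0}P\big(\sqrt{mT}\,|\hat\rho-\rho^o|>\eta\big)\to0 .$$

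The $t$-ratios of $\hat\rho$ and $\rho^o$ are then uniformly asymptotically equivalent.

### 2.1. Notation and preliminary estimators

Write $\Lambda=\log T$ and $\hat\sigma_\Delta^2=\|\Delta y\|_2^2/T$, and let $L$ be the $T\times T$ lag matrix. Minimize the LASSO criterion

$$\|\Delta y-\rho x-Z\beta\|_2^2+2\hat\sigma^2_\Delta\sqrt T\Lambda\|\beta\|_1 .$$

Let $\tilde\beta$ retain the $s$ lag coefficients of largest absolute value, and put $\tilde\rho=x'(\Delta y-Z\tilde\beta)/x'x$. From the residuals $e=\Delta y-\tilde\rho x-Z\tilde\beta$ form, for $1\le j\le T/2$,

$$\hat\gamma_j=\frac{T}{T-j}\,\frac{e'L^je}{e'e},\qquad X_j=\sqrt T\Big(\hat\gamma_j-\sum_{i=1}^{j-1}(\tilde\rho+\tilde\beta_i)\hat\gamma_{j-i}\Big).$$

Here $X_j/\sqrt T$ is a one-step correction to the estimate of the $j$th coefficient in (2).

Finally, put $\hat\kappa=Z'x/T$ and $\hat m=x'x/\|\Delta y\|_2^2$. Let $\ell$ be the smallest power of two that is at least $\max(1,\hat m)$. A *block* is one of the integer intervals $(i\ell,(i+1)\ell]$, $i\ge0$.

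## 3. Oracle results

**Theorem 1** (The exact boundary). *Let $s\le T^{1/5}$. A uniformly oracle efficient estimator on $\Theta(r)$ exists if and only if*

$$r\min(p,s^2)\to0 .$$

The following estimator works whenever the condition holds. If $\hat m\ge s^2\Lambda^3$, take $\hat\rho=\tilde\rho$. Otherwise take

$$\hat\rho=\tilde\rho-\frac{\sqrt T}{x'x}\sum_{j=1}^p\hat w_j\hat\mu_j, \tag{3}$$

with $\hat w$ and $\hat\mu$ defined as follows.

* If $s^2\le p$, let $\hat w_j$ be $\hat\kappa_j$ soft-thresholded at $\hat\sigma_\Delta^2\Lambda^{-2}$. On each block $I$ let $\hat\theta_I$ solve $\sum_{j\in I}\arctan(X_j-\hat\theta_I)=0$. For $j\in I$ put $\hat\mu_j=f_\tau(X_j-\hat\theta_I)$, where
$$f_\tau(u)=u-\tau\arctan(u/\tau),\qquad \tau=\min\{\Lambda,(s^2r)^{-1/4}\}.$$
* If $p<s^2$, put $\hat w_j=\hat\kappa_j$ and $\hat\mu_j=X_j-\ell^{-1}\sum_{p<i\le p+\ell}X_i$.

The condition in Theorem 1 contains no logarithm, even when there are $T/4$ candidate lags. This is possible because the threshold $\tau$ may diverge arbitrarily slowly. In that respect (3) is close in spirit to conservative model selection.

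If a logarithmic loss is acceptable, neither the correction nor the bound $s\le T^{1/5}$ is needed.

**Theorem 2** (The LASSO). *If $rs^2\log^5T\to0$, then $\tilde\rho$ is uniformly oracle efficient on $\Theta(r)$.*

## 4. Local analysis

The necessity in Theorem 1 holds for every $s$. It comes from local perturbations of the model without lags, where our oracle agrees with the one that is only told which lagged differences matter.

**Theorem 3** (Failure beyond the boundary). *Let $\rho_T\in[-1,0]$ have memory $m$, with $\liminf\min(p,s^2)/m>0$. Suppose that $\sqrt{mT}(\hat\rho-\rho^o)\to0$ in probability under $(\rho_T,0)$. Take suprema over those $\beta$ with $(\rho_T,\beta)\in\Theta(1)$.*

1. *For some $\eta>0$, $\liminf\sup_\beta P(\sqrt{mT}\,|\hat\rho-\rho^o|>\eta)>0$.*
2. *If $T|\rho_T|\to\infty$, then $\sup_\beta P(\sqrt{mT}\,|\hat\rho-\rho_T|>C)\to1$ for every $C$.*

For fixed $\rho<0$ and fixed $p$, part 2 is the familiar Leeb–Pötscher phenomenon. Theorem 1 shows exactly how far it extends towards the unit root. In the local to unity range $r\asymp1/T$ with $p\asymp T$, Theorems 2 and 3 locate the boundary at $s=\sqrt T$, up to a power of $\log T$.

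## 5. The price of not knowing the lags

Define

$$p^*(m)=\max\Big\{m,\ \min\Big(p,\ \max\Big[s,\ \frac{(sm)^{2/3}}{\log^{1/3}(e+s^2/m)}\Big]\Big)\Big\},\qquad R(\rho)=\frac1m\sqrt{\frac{p^*(m)}T}.$$

**Theorem 4** (Minimax rate). *Let $s(1+sr)^2\le T^{1/5}$.*

1. *For every $\alpha>0$ there are an estimator $\hat\rho$ and a constant $C=C(\alpha,M)$ such that*
$$\limsup_T\ \sup_{\Theta(r),\,\sigma}P\big(|\hat\rho-\rho|>CR(\rho)\big)\le\alpha .$$
2. *There is $c>0$ such that every estimator, even one that knows $\sigma$, satisfies*
$$\liminf_T\ \sup_{\Theta(r),\ \rho\le-r/2}P\big(|\hat\rho-\rho|\ge cR(-r)\big)\ge1/5 .$$

Part 2 also applies to every smaller $r$, so a single estimator attains the optimal rate at each level of persistence. For $p\ge s^2$ the rate is as follows.

| Number of relevant lags | Order of the minimax error |
|---|---|
| $s\lesssim\sqrt m$ | $m^{-1/2}\,T^{-1/2}$ |
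| $\sqrt m\lesssim s\lesssim m^2/\log(em)$ | $s^{1/3}m^{-2/3}\log^{-1/6}(e+s^2/m)\,T^{-1/2}$ |
| $s\gtrsim m^2/\log(em)$ | $s^{1/2}m^{-1}\,T^{-1/2}$ |

At a fixed stationary $\rho$ the rate is $\sqrt{s/T}$, with no factor $\log p$. Least squares with all lags has error of order $\sqrt{p/T}$ there (Paparoditis and Politis, 2018).

The cube root has a simple explanation. The noise in $X_1,X_2,\dots$ contains a random walk with steps of size $1/m$. Using $n$ of these statistics therefore costs $\sqrt n/m$, while the outliers cost about $s/n$. The two costs balance at $n=(sm)^{2/3}$.

The estimator in part 1 is again $\tilde\rho$ if $\hat m\ge s^2\Lambda^3$. Otherwise put

$$n=32\ell\lceil p^*(\ell)/\ell\rceil,\qquad t=c_1\min\{\sqrt{\log(n/\ell)},\ \ell/\sqrt n\},\qquad \tilde v_j=1+\sum_{i<j}\tilde\beta_i^2,$$

where $c_1=c_1(\alpha,M)$ is small, and define

$$\Psi(u)=\frac2n\sum_{n/2<j\le n}\exp\big\{u^2\tilde v_j/2+\mathrm iu(X_j+\sqrt T\tilde\beta_j)\big\}.$$

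Let $\hat\theta$ minimize $\sup_{u\in\{t,t/2,t/4,\dots\}}|\Psi(u)-e^{\mathrm iu\theta}|$ over $\theta\in\mathbb R$, to within $1/T$. The estimator is $\hat\rho=\tilde\rho+\hat\theta/\sqrt T$.

## 6. Conclusion

Whether the oracle property for $\rho$ can hold uniformly depends on how $\min(p,s^2)$ compares with the memory of the series. Below that boundary the unknown lags cost nothing. Above it they cost a factor of order $\sqrt{p^*/m}$.

We have assumed Gaussian errors, zero initial values, no deterministic terms and a known bound $s$. The growth conditions in Theorems 1 and 4 control remainder terms, and we do not claim that they are necessary.

## 7. Appendix

Our estimators are scale invariant, so take $\sigma=1$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $M$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one. This phrase, $O_p$ and $o(1)$ are uniform over the parameters under consideration.

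Reduce power series modulo $z^T$, and put $\langle f,g\rangle_T=\sum_i(1-i/T)f_ig_i$, with norm $\|\cdot\|_T$. The matrix $f(L)$ has operator norm at most $\|f\|_1$ and Frobenius norm $\sqrt T\|f\|_T$. Also $\|fg\|_T\le\|f\|_1\|g\|_T$.

With $\varphi=a_0/a$ and $\psi=(1-z)/a$ we have

$$x=(z/a)(L)\epsilon,\qquad \Delta y=\psi(L)\epsilon,\qquad Zv=(v\psi)(L)\epsilon .$$

Since $\|(1-z)/a_0\|_1\le2$ and $1/\varphi=1-\beta(1-z)/a_0$,

$$\|\varphi\|_1+\|1/\varphi\|_1+\|\psi\|_1\lesssim1,\qquad\|1/a\|_1\lesssim m,\qquad\|z/a\|_T^2\asymp m .$$

We use three standard facts about a Gaussian quadratic form $Q=\epsilon'A\epsilon$:

* $P\big(|Q-EQ|>C(\|A\|_F\sqrt u+\|A\|u)\big)\le2e^{-u}$.
* $P(Q\le uEQ)\le\sqrt{eu}$ if $A\ne0$ is positive semidefinite.
* $\log Ee^Q\le EQ+2\|A\|_F^2$ if $\|A\|\le1/4$.

**Lemma 1.** *Let $\kappa_j=\langle z/a,z^j\psi\rangle_T$. W.h.p., simultaneously for all $f,g$ and all $j\le p$,*

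$$\big|T^{-1}(f(L)\epsilon)'g(L)\epsilon-\langle f,g\rangle_T\big|\lesssim\sqrt{\Lambda/T}\,\|f\|_1\|g\|_1, \tag{4}$$

$$|\hat\kappa_j-\kappa_j|\lesssim\Lambda\sqrt{m/T}. \tag{5}$$

*Moreover $x'\epsilon=O_p(\sqrt{mT})$. The ratios $x'x/(mT)$ and $\hat m/m$ and their reciprocals are $O_p(1)$, and they are $\asymp1$ w.h.p. if $m=o(T)$. Finally $\max_j|\kappa_j|\lesssim1$, and for blocks of length $\ell\asymp1/|\rho|$,*

$$\sum_I\max_{j\in I}|\kappa_j|\lesssim1. \tag{6}$$

*Proof.* The first fact and a union bound give (4) for monomials, and bilinearity extends it. They also give (5), because the matrix of $T\hat\kappa_j$ has Frobenius norm $\lesssim\sqrt{mT}$.

We have $E(x'\epsilon)^2=Ex'x\asymp mT$ and $\operatorname{Var}(x'x)\lesssim m^3T$. By (4), $\hat\sigma_\Delta^2=\|\psi\|_T^2+O(\sqrt{\Lambda/T})\asymp1$. With the second fact these give the claims on $x'\epsilon$, $x'x$ and $\hat m$.

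The last two claims follow from

$$|\kappa_j|\le\sum_{i,k}|\psi_i||\varphi_k|(1+\rho)^{j+i-k-1}1\{j+i>k\}.\qquad\square$$

The next lemma is the usual interpolation argument on Wiener space; see Nourdin et al. (2014).

**Lemma 2.** *Let $F_j=\epsilon'A_j\epsilon-\operatorname{tr}A_j$ be at most $T$ forms, with $A_j$ symmetric and $\|A_j\|\lesssim T^{-1/2}$. Let $G$ be centred Gaussian with the covariance of $F$. If $\Phi$ is $C^2$ and $\sum_{j,k}|\partial_{jk}\Phi(u)|\le H(1+\|u\|_\infty)$, then*

$$|E\Phi(F)-E\Phi(G)|\lesssim H\Lambda^2/\sqrt T.$$

*Proof.* Take $G$ independent of $F$ and put $U_t=\sqrt tF+\sqrt{1-t}\,G$. Gaussian integration by parts gives

$$\frac d{dt}E\Phi(U_t)=\sum_{j,k}E\big[\partial_{jk}\Phi(U_t)\,(\epsilon'A_jA_k\epsilon-\operatorname{tr}A_jA_k)\big].$$

Since $\|A_jA_k\|_F\lesssim T^{-1/2}$, the largest of the centred forms in absolute value has $L^2$ norm $\lesssim\Lambda/\sqrt T$. The $L^2$ norm of $\|U_t\|_\infty$ is $\lesssim\Lambda$. Apply Cauchy–Schwarz. $\square$

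**Lemma 3.** *Put $k=s(1+s|\rho|)^2$ and $b=\beta-\tilde\beta$. If $k\Lambda^{5/2}=o(\sqrt T)$, then $\|b\|_1\lesssim k\Lambda/\sqrt T$ w.h.p., and*

$$\sqrt{mT}\,|\tilde\rho-\rho^o|=O_p\big(k\Lambda/\sqrt m+k\Lambda^2/\sqrt T\big). \tag{7}$$

*Proof.* Let $Z_\perp$ be $Z$ with $x$ projected out. By Lemma 1, $\|Z_\perp'\epsilon\|_\infty=O_p(\sqrt{T\Lambda})$, which is of smaller order than the penalty level. The basic LASSO inequality (Bickel et al., 2009) shows that w.h.p. the LASSO error $v$ satisfies

$$\|v\|_1\le4\sqrt s\|v\|_2,\qquad T^{-1}\|Z_\perp v\|_2^2\lesssim\Lambda\sqrt{s/T}\,\|v\|_2. \tag{8}$$

Write $Z_\perp v=Zv+\delta x$. By Lemma 1, $m|\delta|=O_p(\Lambda)\|v\|_1$. We have $Z_\perp v=(\varphi w)(L)\epsilon$ with $w=((1-z)v+\delta z)/a_0$, or equivalently

$$v_j+\delta=w_j+|\rho|\sum_{i<j}w_i .$$

On an interval of length $n$, the $\ell_2$ distance of $v$ from the constants is therefore at most $1+n|\rho|$ times the $\ell_2$ norm of $w$ there. Cover $[1,p]$ by disjoint intervals of length $n=32s$ inside $[1,T/2]$. This gives

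$$\|v\|_2^2\le2(1+n|\rho|)^2\|w\|_T^2+\|v\|_1^2/n .$$

By (8) the last term is at most $\|v\|_2^2/2$. Since $\|\varphi w\|_T\gtrsim\|w\|_T$, (4) yields

$$T^{-1}\|Z_\perp v\|_2^2\ge\big\{c(1+s|\rho|)^{-2}-O_p(s\Lambda^{5/2}/\sqrt T)\big\}\|v\|_2^2 .$$

Together with (8), this gives $\|v\|_1\lesssim k\Lambda/\sqrt T$ w.h.p. Retaining the $s$ largest entries at most doubles the $\ell_1$ error. Finally,

$$\tilde\rho-\rho^o=T\hat\kappa'b/x'x, \tag{9}$$

and Lemma 1 gives (7). $\square$

**A reduction.** In the positive parts of Theorems 1 and 4 we have $k\lesssim T^{1/5}$. If $m\ge s^2\Lambda^{5/2}$, then (7) tends to zero, so $\tilde\rho$ has the claimed properties. If $m<s^2\Lambda^{5/2}$, then w.h.p. the corrected estimator is used. If $m>s^2\Lambda^4$, then w.h.p. it is not used. It thus suffices to study the corrected estimators when

$$k\lesssim T^{1/5},\qquad m=1/|\rho|\le s^2\Lambda^4\lesssim T^{2/5}\Lambda^4. \tag{10}$$

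Then $\ell$ is w.h.p. one of boundedly many deterministic values of order $m$, so we may treat it as deterministic.

Define $\xi_j=\sqrt T\,\epsilon'L^j\epsilon/(T-j)$ for $1\le j\le T/2$. These variables are uncorrelated with variances $T/(T-j)\le2$, and $\max_j|\xi_j|\lesssim\sqrt\Lambda$ under (4). Put $N=(1-\beta)\xi$ as a power series. For $j$ in an interval $I$ put

$$V_j=N_j+|\rho|\sum_{i\in I,\,i<j}\xi_i .$$

**Lemma 4.** *Assume (10).*

*(a) W.h.p., for every interval $I\subset[1,T/2]$ there is a random $\theta_I$ such that for $j\in I$*

$$X_j=\theta_I+\sqrt Tb_j+V_j+E_j,\qquad\sum_{j\in I}|E_j|\le o(1)\,(1+|I|/m)(1+|I|T^{-1/4}).$$

*If $I$ starts at $1$, then $\theta_I=\sqrt T(\rho-\tilde\rho)$.*

*(b) Let $|I|\lesssim m$, and let $G$ be centred Gaussian with the covariance of $(V_j)_{j\in I}$. Let $w_j$ be deterministic with $|w_j|\le1$. Suppose $Ef_j(G_j)=0$, $|f_j(u)|\le H(1+|u|)$ and $|f_j'|,|f_j''|\le H$. Then*

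$$\Big\|\sum_{j\in I}w_jf_j(V_j)\Big\|_{L^2}\lesssim\sqrt m\,\Big(\max_j\|f_j'(G_j)\|_{L^2}+o(1)H\Big).$$

*The same holds with $N$ in place of $V$. The $w_j$ and $f_j$ may be complex.*

*Proof.* (a) Put $d=\rho-\tilde\rho$ and $\eta=T^{-3/10}\Lambda^3$. By Lemmas 1 and 3, $\|b\|_1+m|d|\le\eta$ w.h.p. Let

$$A=\frac a{1-z}=1-\beta-\frac{\rho z}{1-z},\qquad D=b+\frac{dz}{1-z},\qquad h=\frac DA=b\psi+\frac{dz}a .$$

Then $e=(1+h)(L)\epsilon$, with $h_0=0$ and $\|h\|_1\lesssim\eta$. Also $X=\sqrt T(A+D)\hat\gamma$.

Call a sequence *negligible* if it is the sum of one with $\ell_1$ norm $o(1)$ and one with supremum norm $o(T^{-1/4})$. By (4), $e'e/T=1+O(\sqrt{\Lambda/T})$ and

$$T^{-1}e'L^je=T^{-1}\epsilon'L^j\epsilon+(1-j/T)h_j+\langle h,z^jh\rangle_T+O(\eta\sqrt{\Lambda/T}).$$

Now $\sum_j|\langle h,z^jh\rangle_T|\lesssim\eta^2$, while $\sqrt T\eta^2\to0$ and $\eta\sqrt\Lambda=o(T^{-1/4})$. Hence $\sqrt T\hat\gamma=\xi+\sqrt Th+q$ with $q$ negligible, and

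$$X=A\xi+\sqrt TD+\big[D(\xi+\sqrt Th)+(A+D)q\big].$$

Use the same bounds together with $\|\tilde\beta\|_1+m|\tilde\rho|\lesssim1$. They show that the bracket equals $q^{(1)}+m^{-1}zq^{(2)}/(1-z)$ with $q^{(1)}$ and $q^{(2)}$ negligible. Let $\theta_I$ be $\sqrt Td$ plus the parts of the cumulative sums that precede $I$. This proves (a).

(b) We have $V=K\xi$ for a matrix $K$ with bounded absolute row and column sums. So Lemma 2 applies to $V$, and the covariance of $G$ has bounded norm. Take $\Phi(u)=|\sum_jw_jf_j(u_j)|^2$. The error in Lemma 2 is $\lesssim m^2H^2\Lambda^2/\sqrt T=o(m)H^2$. The Gaussian Poincaré inequality gives $E\Phi(G)\lesssim\sum_jE|f_j'(G_j)|^2$. The argument for $N$ is identical. $\square$

*Proof of Theorem 1.* Necessity follows from Theorem 3 with $\rho_T=-r$, applied along a subsequence.

For sufficiency note that $sr\to0$, so we may assume (10). Put $\mu=\sqrt Tb$. By (3) and (9) we must show that

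$$\sum_{j\le p}(\hat\kappa_j\mu_j-\hat w_j\hat\mu_j)=o_p(\sqrt m). \tag{11}$$

*Case $s^2\le p$.* Here $\tau\to\infty$ and $s\tau=o(\sqrt m)$. Replacing $\hat\kappa$ by $\hat w$ in (11) costs $O(\Lambda^{-2}\|\mu\|_1)=o(\sqrt m)$. By (5), w.h.p. $|\hat w_j|\le|\kappa_j|$ for all $j$.

Apply Lemma 4(a) on each block, so that $\sum_{j\in I}|E_j|=o(\sqrt m)$, and put $\delta_I=\hat\theta_I-\theta_I$. We have $|f_\tau(u)-u|\le\pi\tau/2$ and $0\le f_\tau'(u)\le\min(1,u^2/\tau^2)$. Therefore

$$|\hat\mu_j-\mu_j-f_\tau(V_j)|\le\pi\tau1\{b_j\ne0\}+|E_j|+2|\delta_I|(V_j^2+\delta_I^2)/\tau^2. \tag{12}$$

Sum (12) with weights $|\hat w_j|$. Since $b$ has at most $2s$ nonzero entries, (6) shows that the first two terms contribute $o(\sqrt m)$.

For the third term put $Q_I^2=1+\ell^{-1}\sum_{j\in I}V_j^2$. Every moment of $Q_I$ is bounded. For large $T$, at least $7/8$ of the $j\in I$ satisfy $|X_j-\theta_I|\le5Q_I$. The estimating equation then forces $|\delta_I|\le6Q_I$. On that range the averaged estimating function has slope $\gtrsim Q_I^{-2}$ in absolute value. Hence

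$$|\delta_I|\lesssim Q_I^2\Big(\Big|\ell^{-1}\sum_{j\in I}\arctan V_j\Big|+m^{-1/2}\Big).$$

By Lemma 4(b) the parenthesis has $L^2$ norm $\lesssim m^{-1/2}$. So the third term of (12), summed over a block, is bounded by a variable with mean $\lesssim\sqrt m/\tau^2$. By (6) its total contribution is $o_p(\sqrt m)$.

It remains to bound $\sum_j\hat w_jf_\tau(V_j)$. Let $w_j$ be $\kappa_j$ soft-thresholded at $\|\psi\|_T^2\Lambda^{-2}$. By (5) and (6), w.h.p. both $w$ and $\hat w$ vanish outside $O(m\Lambda^2)$ indices, and they differ entrywise by $O(\Lambda\sqrt{m/T})$. Replacing $\hat w$ by $w$ thus costs $O(m^{3/2}\Lambda^4/\sqrt T)=o(\sqrt m)$. The function $f_\tau$ is odd and $\|f_\tau'(G_j)\|_{L^2}\lesssim\tau^{-2}$. Lemma 4(b) and (6) give $\sum_jw_jf_\tau(V_j)=o_p(\sqrt m)$, which proves (11).

*Case $p<s^2$.* Here $p=o(m)$. Apply Lemma 4(a) with $I=[1,p+\ell]$. As $b_j=0$ for $j>p$, we get $\hat\mu_j-\mu_j=V_j+E_j-\delta$ with $\delta=O_p(m^{-1/2})$. By (5), the left side of (11) is

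$$O_p\big(\sqrt p+p\Lambda^2\sqrt{m/T}+p/\sqrt m\big)+o_p(\sqrt m)=o_p(\sqrt m).\qquad\square$$

*Proof of Theorem 2.* We have $k\lesssim s$ and $1/r\le m\le T$. So Lemma 3 applies and (7) tends to zero. $\square$

*Proof of Theorem 3.* Write $\rho=\rho_T$ and $n=\lfloor\min(p,s^2,m)\rfloor$. Then $n\asymp m$, where constants may now depend on the lower limit in the hypothesis. Let $J$ be the set of integers in $(n/2,n]$, and let $q=\lfloor|J|^{1/2}\rfloor\le s$.

Fix $K>0$ such that $Kq/\sqrt T$ stays below a small absolute constant. If $m=o(T)$, every $K$ eventually qualifies. For a $q$-subset $S\subset J$ put $\beta=KT^{-1/2}1_S$. Then $(\rho,\beta)\in\Theta(1)$.

For uniformly drawn $S$, the expected number of solutions of $j_1+j_2=j_3+j_4$ in $S$ is at most $2q^2+2q^3/|J|+q^4/|J|\le5q^2$. As prior, take the uniform law conditioned on there being at most $10q^2$ solutions. This event has probability at least $1/2$. By Parseval and Cauchy–Schwarz, any two draws $\beta,\bar\beta$, equal or not, satisfy

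$$T\|\beta\bar\beta\|_2^2\le10K^4q^2/T\le10K^4. \tag{13}$$

*Step 1: contiguity.* Let $P_\beta$ be the law under $(\rho,\beta)$ and $\bar P$ the mixture over the prior. From the Gaussian likelihood,

$$E_0\Big[\frac{dP_\beta}{dP_0}\frac{dP_{\bar\beta}}{dP_0}\Big]=E_{\beta+\bar\beta}\exp\{(Z\beta)'Z\bar\beta\}.$$

In this step $a$ and $\psi$ belong to the lag vector $g=\beta+\bar\beta$. The exponent is a quadratic form with matrix $\psi(L)'\beta(L)'\bar\beta(L)\psi(L)$, whose operator norm is at most $1/4$. The entries of $\beta(L)'\bar\beta(L)$ are nonnegative and are dominated by those of the Toeplitz matrix with symbol $\beta(1/z)\bar\beta(z)$. By (13), the squared Frobenius norm of the form is $O(K^4)$.

The mean of the form is $T\langle\beta\psi,\bar\beta\psi\rangle_T$. Decompose

$$\psi=1+\frac g{1-g}+\chi,\qquad\chi=\frac{\rho z}{a(1-g)},\qquad\|\chi\|_\infty\lesssim\frac1m,\quad\|\chi\|_1\lesssim1 .$$

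The terms involving $\chi$ contribute $O(T\|\beta\|_1^2/m)=O(K^2)$. The cross terms between $1$ and $g/(1-g)$ vanish, because $\beta g$ and $\bar\beta g$ are supported above $n$. The term with $g/(1-g)$ on both sides is $O(K^4)$ by (13). The remaining term is at most $K^2|S\cap\bar S|$.

Hoeffding's comparison of sampling with and without replacement now gives

$$E_0(d\bar P/dP_0)^2\le C_K\,Ee^{K^2|S\cap\bar S|}\le4C_K\big(1+e^{K^2}q/|J|\big)^q=O(1).$$

So $\bar P$ is contiguous to $P_0$. Under $\bar P$ we therefore still have $\hat\rho=x'\Delta y/x'x+o_p((mT)^{-1/2})$.

*Step 2: the bias.* Under $P_\beta$ we have $x'\Delta y/x'x-\rho^o=x'Z\beta/x'x$. In the model without lags, for $j\le n$ and $t>j$,

$$Ey_{t-1}\Delta y_{t-j}=(1+\rho)^{j-1}Ey_{t-j}\Delta y_{t-j}\ge1/(2e).$$

So $\kappa_j\ge1/8$ in that model. Adding the lags changes $\kappa_j$ by $O(\|\varphi-1\|_1)=O(\|\beta\|_1)$, so $\kappa_j\ge1/10$ on $J$. Hence

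$$Ex'Z\beta\ge T\|\beta\|_1/10\gtrsim K\sqrt{mT}.$$

The standard deviation of $x'Z\beta$ is $\lesssim\sqrt{mT}\|\beta\|_1$, which is $O(\sqrt{m/T})$ times the mean. By Cantelli's inequality, $x'Z\beta$ exceeds half its mean with probability bounded away from zero, and w.h.p. if $m=o(T)$. As $x'x=O_p(mT)$, part 1 follows. For part 2 use $\rho^o-\rho=O_p((mT)^{-1/2})$, and let $K\to\infty$ after $T\to\infty$. $\square$

*Proof of Theorem 4, part 1.* Assume (10). Then $n\asymp p^*(m)$ and $32s\le n\lesssim s\Lambda^2\sqrt m$. Put $\theta=\sqrt T(\rho-\tilde\rho)$. Lemma 4(a) on $[1,n]$ gives

$$X_j+\sqrt T\tilde\beta_j=\theta+\sqrt T\beta_j+N_j+W_j+E_j,\qquad W_j=|\rho|\sum_{i<j}\xi_i,$$

and the average of the $|E_j|$ is $o(m^{-1/2})$.

For $j$ in a block $I$, let $W_I$ be the value of $W$ at the start of the block. Then $\|W_I\|_{L^2}\lesssim\sqrt n/m$ and $\|W_j-W_I\|_{L^2}\lesssim m^{-1/2}$. With $v_j=\operatorname{Var}N_j$ we also have $|\tilde v_j-v_j|\lesssim\|b\|_1+n/T=o(m^{-1/2})$.

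In $\Psi(u)e^{-\mathrm iu\theta}$, replace $\tilde v_j$ by $v_j$ and $W_j+E_j$ by $W_I$. Uniformly in $0<u\le t$ this costs $te^{Ct^2}O_p(m^{-1/2})$. What remains is the average of

$$e^{\mathrm iu(\sqrt T\beta_j+W_I)}\{1+f_j(N_j)\},\qquad f_j(w)=e^{u^2v_j/2+\mathrm iuw}-1 .$$

Apply Lemma 4(b) on each block, with the deterministic weights $e^{\mathrm iu\sqrt T\beta_j}$ and $H=Cue^{Cu^2}$. Summing over $u\in\{t,t/2,\dots\}$ shows that the terms with $f_j$ also contribute $te^{Ct^2}O_p(m^{-1/2})$, uniformly over these $u$.

For small $c_1$ we have $e^{Ct^2}\le\sqrt{n/\ell}$. Let $\pi_0\le2s/n\le1/16$ be the fraction of $j\in(n/2,n]$ with $\beta_j\ne0$. With probability at least $1-\alpha-o(1)$,

$$\sup_u|\Psi(u)-e^{\mathrm iu\theta}|\le\zeta:=2\pi_0+C_\alpha t\sqrt n/m,$$

where $C_\alpha$ does not depend on $c_1$. Take $c_1$ so small that $\zeta\le1/4$. Then $|e^{\mathrm iu(\hat\theta-\theta)}-1|\le2\zeta+1/T<1$ for every $u\in\{t,t/2,\dots\}$.

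This forces $t|\hat\theta-\theta|\le\pi/3$, since otherwise some $u|\hat\theta-\theta|$ would lie in $(\pi/3,2\pi/3]$. Consequently, with constants depending on $\alpha$,

$$|\hat\theta-\theta|\lesssim\frac{\zeta+1/T}t\lesssim\frac{\sqrt n}m+\frac{\pi_0}{\sqrt{\log(n/\ell)}} .$$

If $p^*(\ell)\ge p$, then $\pi_0=0$. Otherwise the definition of $p^*$ gives $n^3\log(n/\ell)\gtrsim s^2m^2$, and the last term is $\lesssim\sqrt n/m$. Since $\hat\rho-\rho=(\hat\theta-\theta)/\sqrt T$, the claim follows. $\square$

*Proof of Theorem 4, part 2.* Now $m=1/r$ and $a_0=1-(1-r)z$. We test $\rho=-r$ against $\rho=-r+\theta/\sqrt T$, where $\theta$ is a small multiple of $\sqrt TR(-r)$. It suffices to find priors on $\beta$ under the two hypotheses for which every test has average error at least $1/5$. Our priors have $\|\beta\|_1\to0$, so they lie in $\Theta(r)$.

Index a parameter by $f=\sqrt T(1-a/a_0)$. Writing $\mu=\sqrt T\beta$,

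$$f=\frac{1-z}{a_0}\sum_{j\ge1}\big\{\sqrt T(\rho+r)+\mu_j\big\}z^j .$$

The Kullback–Leibler divergence $KL(P_0,P_f)$ equals $\|f\|_T^2/2$.

Let $C_1$ be a large constant, and first suppose that $p^*\le C_1\max(m,s)$. Take $\beta=0$ under the null. If $m\ge s$, take $\theta=c/\sqrt m$ and $\mu=0$ under the alternative. If $m<s$, take $\theta=c\sqrt s/m$ and $\mu_j=-\theta(1-j/s)_+$, so that $f=\theta(z+\dots+z^s)/(sa_0)$. In both cases $\|f\|_2\le c$, and Pinsker's inequality finishes the proof.

Now suppose that $p^*>C_1\max(m,s)$. Put

$$n=\lfloor p^*\rfloor,\quad\lambda=s^2/m,\quad q=\lceil2\log_2\lambda\rceil,\quad U=\sqrt q/4,\quad\pi_0=\frac s{100n},\quad\theta=\frac{c\sqrt n}m .$$

Then $\lambda\ge C_1^3$, $2\le m\le n\le\min(p,s^2)$ and $n^3\log\lambda\le s^2m^2$. Thus $8\theta\sqrt q\le\pi_0$ for small $c$.

*Step 1: hiding a shift among outliers.* Let $0\le\vartheta\le\theta$. By Bernstein's inequality, polynomials of degree at most $q$ satisfy

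$$|P(\vartheta)-P(0)|\le(2q\vartheta/U)\sup_{[-U,U]}|P|.$$

By Hahn–Banach, this functional is represented by a signed measure $\omega=\omega_+-\omega_-$ on $[-U,U]$ with total mass zero and total variation at most $\pi_0$. Normalize $\delta_0+\omega_+$ and $\delta_\vartheta+\omega_-$ to probability measures $\nu_0^\vartheta$ and $\nu_1^\vartheta$. Their moments agree up to order $q$, and their $i$th moments differ by at most $2\pi_0U^i$.

Convolve both with $N(0,1-r)$, noting that $1-r\ge1/2$. The first convolution has density at least half that of $N(0,1-r)$. The Hermite expansion therefore bounds the $\chi^2$ divergence of the second from the first by

$$8\pi_0^2\sum_{i>q}\frac{(2U^2)^i}{i!}\le8\pi_0^22^{-q}\le8\pi_0^2/\lambda^2. \tag{14}$$

Put $\vartheta_j=\theta(1-(j-1)/n)_+$. Draw $\mu_1,\dots,\mu_n$ independently, with $\mu_j\sim\nu_0^{\vartheta_j}$ under the null and $\mu_j+\vartheta_j\sim\nu_1^{\vartheta_j}$ under the alternative. Set the other $\mu_j$ to zero. Condition each prior on having at most $s$ nonzero entries. By Markov's inequality this changes it by at most $0.01$ in total variation.

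*Step 2: a Gaussian experiment.* Suppose we observe $f_j+G_j$, $1\le j<T$, with i.i.d. standard normal $G_j$. Multiplying by $a_0/(1-z)$ gives the equivalent observations

$$\sqrt T(\rho+r)+\mu_j+G_j+r\sum_{i<j}G_i .$$

The noise has covariance $(1-r)1\{i=j\}+r+r^2(\min(i,j)-1)$. It is thus distributed as white noise of variance $1-r$ plus an independent random walk with initial variance $r$ and step variance $r^2$.

Split the shift as $\theta=\vartheta_j+(\theta-\vartheta_j)$. By (14), the outliers and the white noise absorb the first part at a Kullback–Leibler cost of at most $8n\pi_0^2/\lambda^2\le10^{-3}$. The random walk absorbs the second part at a cost of $\theta^2/(2nr^2)=c^2/2$. For small $c$, the two mixtures are within $0.1$ in total variation. Adding independent noise shows that this remains true when $\operatorname{Var}G_j=(1-j/T)^{-1}$.

*Step 3: transfer to the autoregression.* On the supports of the priors, $\|f\|_1\lesssim s\sqrt\Lambda$ and $\|f\|_2^2\lesssim s\Lambda$. Let $f^*$ be the true parameter and put $\varepsilon=\Delta y+rx$. Then

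$$\varepsilon=\epsilon+T^{-1/2}f^*(L)\varepsilon=\varphi^*(L)\epsilon,\qquad \varphi^*=(1-f^*/\sqrt T)^{-1},\qquad \|\varphi^*-1\|_1\lesssim s\sqrt{\Lambda/T}.$$

The log likelihood ratio of $f$ against $0$ is $T^{-1/2}\varepsilon'f(L)\varepsilon-\|f(L)\varepsilon\|_2^2/(2T)$. By (4), w.h.p. and uniformly in $f$ and $f^*$, it equals

$$\sum_jf_jF_j+\langle f,f^*\rangle_T-\tfrac12\|f\|_T^2+O(s^2\Lambda^{3/2}/\sqrt T),\qquad F_j=T^{-1/2}\epsilon'L^j\epsilon .$$

The remainder tends to zero. Give the two hypotheses equal weight, and let $\Pi$ be the posterior probability of the alternative. Then $\Pi=\Phi_{f^*}(F)+o_p(1)$, where $\Phi_{f^*}$ is the posterior probability computed without the remainder.

The second derivatives of $\Phi_{f^*}$ are posterior third cumulants, so their absolute sum is $\lesssim\max\|f\|_1^2\lesssim s^2\Lambda$. By Lemma 2, replacing $F$ by its Gaussian analogue changes $E\Phi_{f^*}(F)$ by $o(1)$. This replacement produces exactly the posterior in the last experiment of Step 2.

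Let $g_0$ and $g_1$ be the mixture densities in that experiment. Then

$$E_{\rm null}\Pi=\int\frac{g_0g_1}{g_0+g_1}+o(1)\ge\frac12\int\min(g_0,g_1)+o(1)\ge0.45+o(1).$$

The Bayes error in the autoregression is $E\min(\Pi,1-\Pi)\ge E[\Pi(1-\Pi)]=\frac12E_{\rm null}\Pi$, which eventually exceeds $1/5$. $\square$
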